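\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ME}{\mathbb{E}}
\newcommand{\MP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\inj}{\textup{inj}}
\newcommand{\pen}{\textup{pen}}
\newcommand{\crit}{\textup{crit}}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{Decompounding on Closed Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decompounding on an arbitrary closed connected Riemannian manifold of dimension at least two. A walk jumps along geodesics at the times of a Poisson process of unknown intensity, and it is observed at deterministic, possibly irregular, times with bounded gaps. For symmetric, holonomy-invariant steps of bounded length and Sobolev smoothness $s$, the minimax squared total variation risk for the jump kernel is shown to be of order $T^{-2s/(2s+r)}$. Here $T$ is the time horizon and $r$ is the cohomogeneity of the invariance group of the steps, which is the rank for the natural group of a compact symmetric space and is $1$ for isotropic steps. We then ask whether the law of a step can be recovered when steps are long enough to wind around the manifold. On a real-analytic manifold, smooth compactly supported isotropic step densities are identifiable if and only if some geodesic is not closed. For isotropic steps of bounded length, the step density itself is estimated at the optimal rate $T^{-2s/(2s+1)}$ on analytic surfaces and locally symmetric spaces that have a non-closed geodesic, on analytic manifolds without conjugate points, and, for each bound on the length, for an open dense set of smooth metrics. An example with Gaussian tails shows that the bound on the length cannot simply be dropped.
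\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} particle that is scattered at random times and inspected only occasionally shows the net effect of several steps, but not their number. Recovering the law of one step from such data is called decompounding. The problem was named in \cite{Buchmann} for random sums on the real line. In Euclidean space, adaptive estimators \cite{Coca} and methods for irregular sampling \cite{Kappus} are now available. Motivated by multiple scattering, Said et al.\ \cite{Said} carried the problem to compact Lie groups, and Kennerland \cite{Kennerland} to compact symmetric spaces.

In the non-Euclidean works, a transitive group supplies a Fourier transform that turns compounding into an exponential, and one takes logarithms. The walks themselves need no such group. Isotropic L\'evy processes on Riemannian manifolds were constructed in \cite{AE}, and holonomy-invariant ones in \cite{MM}. Their generators and hitting times have been studied on Anosov manifolds, spheres and flat tori \cite{CGLT} and on Zoll surfaces \cite{CGT}. We know of no earlier statistical theory for them on a general manifold, and the purpose of this paper is to provide one in the compound Poisson case.

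\subsection{Geodesic Decompounding in Summary}
Let $M$ be a closed manifold of dimension $d$. At the times of a Poisson process, the walk draws a tangent vector $v$ and moves from $x$ to $\exp_x(v)$. The law of $v$ is the same at all points, in the sense that it is invariant under a group $K\subset O(d)$ containing the holonomy group. We also assume $-I\in K$, which is the inverse invariance of \cite{Said,Kennerland}. Write $r$ for the codimension of a principal $K$-orbit in $\real^d$.

On a compact symmetric space, with $K$ generated by the isotropy group and $-I$, this is the inverse invariant model of \cite{Kennerland}, and $r$ is the rank. On a locally irreducible manifold that is not locally symmetric, the holonomy group is transitive on spheres \cite{Simons}. The steps are then necessarily isotropic, and $r=1$.

For $m$ observations on a symmetric space, \cite{Kennerland} obtains the mean squared error $m^{-2s/(2s+d)}$, together with the lower bound $m^{-2s/(2s+r)}$ for invariant density estimation when $s>d/2$. It asks which exponent is correct for decompounding, and it leaves irregular sampling open.

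Our first contribution is a substitute for the Fourier logarithm. Proposition \ref{prop:stability} shows that, on every closed manifold and over every compact class of step laws, the passage from the jump kernel to the transition kernel is bi-Lipschitz in total variation. The jump operators of different step laws need not commute.

Our second contribution is the minimax rate. For steps of bounded length in a Sobolev ball, and sampling times with bounded gaps up to a horizon $T$, the squared total variation risk for the jump kernel has order
$$
T^{-2s/(2s+r)}.
$$
This is Theorem \ref{thm:upper} together with Proposition \ref{prop:lower}. It holds for every $s>0$ and unknown intensity, and one estimator attains it for all $s$ above any fixed $s_0>0$. Thus the exponent is set by $r$ on all closed manifolds. The same kind of exponent appears for direct samples from invariant densities in \cite{TJ}. Unlike \cite{Kennerland}, we measure smoothness on the tangent space and use total variation loss. A change of loss is needed, because conjugate points can prevent the jump kernel from being square integrable.

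\subsection{Extending to the Question of Long Steps}
Beyond the injectivity radius, one displacement can be produced by many steps, as is stressed in \cite{MM}. The jump kernel then need not determine the law of $v$. On the unit sphere, for example, isotropic steps of lengths $\ell$ and $2\pi-\ell$ have the same effect. One might expect a similar loss on every compact manifold.

Our third and main contribution is that such a loss is rare for isotropic steps of bounded length. On a real-analytic manifold, smooth compactly supported isotropic step densities are identifiable from the transition law at one time \emph{if and only if some geodesic is not closed}. A step may be arbitrarily many times longer than the diameter and pass through any number of conjugate points. Among compact symmetric spaces, the exceptions are exactly those of rank one. Under the geometric conditions listed in the abstract we prove a Lipschitz estimate as well, and hence the rate $T^{-2s/(2s+1)}$ for the step density itself. These are Theorems \ref{thm:geometry} and \ref{thm:lengths}.

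The estimator is a penalized form of the minimum distance method of \cite{Yatracos,DL}. The use of analytic wavefront sets at the edge of a support goes back to \cite{BQ}, and the passage from analytic to generic metrics follows a scheme of \cite{SU}. The specific difficulty here is to separate one family of geodesics from all the others with the same endpoints, in the presence of caustics.

\subsection{Outline}
Section \ref{sec:background} introduces the geometry and the processes. Section \ref{sec:stability} states the statistical assumptions and inverts compounding. Section \ref{sec:estimators} constructs the estimator and proves its optimality. Section \ref{sec:lengths} treats long steps, Section \ref{sec:unbounded} discusses unbounded steps, and Section \ref{sec:conclusion} concludes.

\subsection{Notation and Conventions}
Throughout, $M$ is a smooth closed connected Riemannian manifold of dimension $d\geq2$, with injectivity radius $\inj$ and volume measure $dx$ normalized to mass one. The norm $\|\cdot\|$ is the $L^1$ norm of a function or the total variation norm of a signed measure. We write $f\lesssim g$ if $f\leq Cg$, and $f\sim g$ if also $g\lesssim f$. Constants may depend on $M$, $K$, the class of step laws and the bound on the sampling gaps. They do not depend on the sampling times, the starting point or the member of the class. Analytic means real-analytic, and $B_L$ is the closed ball of radius $L$ in $\real^d$.

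\section{Background}
\label{sec:background}
\subsection{Preliminaries}
Let $SM$ be the unit tangent bundle, $dz$ its normalized Liouville measure, $\varphi_\ell$ the geodesic flow and $\gamma_z$ the geodesic with initial velocity $z$. We identify vectors with covectors and put
$$
E(z,\ell):=(\gamma_z(0),\gamma_z(\ell))\in M\times M,\qquad
\omega(z,\ell):=(-z,\varphi_\ell z)\in T^*_{E(z,\ell)}(M\times M).
$$
The domain and the target of $E$ both have dimension $2d$. For $\ell>0$ we use the following standard facts, for which see \cite{Warner,Besse}.
\begin{enumerate}
\item[(G1)] The first variation formula states that $E^*\omega=d\ell$.
\item[(G2)] The kernel of $dE(z,\ell)$ is tangent to $SM\times\{\ell\}$. It corresponds to the Jacobi fields $J$ along $\gamma_z$ with $J(0)=J(\ell)=0$. The image of $dE(z,\ell)$ has annihilator $\{(-J'(0),J'(\ell))\}$, with $J$ ranging over these fields. Critical points have $\ell\geq\inj$ and form a null set.
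\item[(G3)] A critical point is \textbf{simple} if this kernel has dimension one. Near such a point the critical set is a hypersurface $\{\ell=\theta(z)\}$, on which the Jacobian of $E$ vanishes to first order.
\end{enumerate}
A simple critical point is a \textbf{fold} if the restriction of $E$ to the critical hypersurface is an immersion there. The local image of that hypersurface is the \textbf{caustic} of the fold. At a fold $d\theta\neq0$ by (G2), and $E$ is at most two-to-one nearby.

We also need one elementary observation.
\begin{enumerate}
\item[(G4)] Suppose that $(z,\ell)\neq(w,\ell')$, that $E(z,\ell)=E(w,\ell')$, and that $\omega(z,\ell)$ and $\omega(w,\ell')$ are proportional. Then $z$ is periodic with a period at most $\ell+\ell'$.
\end{enumerate}
Indeed, the factor of proportionality is $\pm1$. The plus sign gives $\varphi_\ell z=\varphi_{\ell'}z$ with $\ell\neq\ell'$, and the minus sign gives $\varphi_\ell z=\varphi_{-\ell'}z$.

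\begin{lemma}
\label{lem:push}
Let $X,Y$ be manifolds with smooth positive measures, and let $h_n\to h$ in $L^1(X)$. Let $F:U\to Y$ be a smooth submersion on an open set $U\subset X$ outside which $h=0$ a.e. Let $F_n:X\to Y$ be Borel maps that, near each compact subset of $U$, are eventually smooth and converge to $F$ in $C^1$. Then $F_*h$ has a density and $\|(F_n)_*h_n-F_*h\|\to0$.
\end{lemma}
\begin{proof}
Pushing forward does not increase the norm. By approximation and a partition of unity, we may therefore assume that $h_n=h$ is continuous and supported in a small set on which $F$ can be completed to a chart $(F,F')$. For large $n$, the maps $(F_n,F')$ are charts that converge in $C^1$. By the change of variables formula, the images of $h$ under these charts have uniformly convergent densities. It remains to project to the first factor.
\end{proof}

\subsection{Compound Processes}
Fix an orthonormal frame and a closed subgroup $K\subset O(d)$ that contains $-I$ and the holonomy group in that frame. The frames obtained by parallel transport and right multiplication by $K$ form a smooth bundle. Let $e(x):\real^d\to T_xM$ be a Borel section of it.

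\begin{definition}
A \textbf{step intensity} is a non-negative $K$-invariant function $\nu\in L^1(\real^d)$ with $\Lambda_\nu:=\int\nu>0$. The \textbf{compound process} $(p_t)_{t\geq0}$ is driven by a Poisson point process on $[0,\infty)\times\real^d$ with intensity $dt\,\nu(v)\,dv$. At each point $(t,v)$ it moves from its position $x$ to $\exp_x(e(x)v)$. The steps are \textbf{isotropic} if $K=O(d)$.
\end{definition}
The jumps occur at rate $\Lambda_\nu$, and the density of one step is $\nu/\Lambda_\nu$. The law of the process does not depend on the section $e$.

The \textbf{jump kernel} $a_\nu(x,\cdot)$ is the density of the image of $\nu(v)\,dv$ under $v\mapsto\exp_x(e(x)v)$. Applying Lemma \ref{lem:push} with smooth local sections shows that it exists and that $x\mapsto a_\nu(x,\cdot)\in L^1(M)$ is continuous. It is linear in $\nu$, and $\|a_\nu(x,\cdot)-a_{\nu'}(x,\cdot)\|\leq\|\nu-\nu'\|$.

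The kernel is symmetric almost everywhere. To see this, regard $\nu$ as a function on $TM$. The involution $\xi\mapsto-\dot\gamma_\xi(1)$ preserves this function and the Liouville measure, and it exchanges the endpoints of a step.

\subsection{Generators and Transition Kernels}
Put $A_\nu f(x):=\int a_\nu(x,y)f(y)\,dy$. The generator of the process is $A_\nu-\Lambda_\nu$, so its transition law is
\begin{equation}
\label{eq:transition}
P_t^\nu(x,dy)=e^{-t\Lambda_\nu}\delta_x(dy)+q_t^\nu(x,y)\,dy,\qquad
q_t^\nu=e^{-t\Lambda_\nu}\sum_{n\geq1}\frac{t^n}{n!}a_\nu^{(n)},
\end{equation}
where $a_\nu^{(n)}$ is the kernel of $A_\nu^n$.

\begin{proposition}
\label{prop:spectrum}
The operator $A_\nu$ has real spectrum on $L^1(M)$. Moreover, let $\cV\subset L^1(\real^d)$ be a compact set of step intensities. There are $c,C>0$ such that $\sup|P_t^\nu f|\leq Ce^{-ct}\sup|f|$ for all $\nu\in\cV$, all $t\geq0$ and all bounded Borel $f$ of mean zero.
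\end{proposition}
\begin{proof}
By the Arzel\`a--Ascoli theorem, $A_\nu$ is a compact operator from $L^\infty(M)$ to $C(M)$. Its non-zero spectrum on $L^\infty(M)$, or on bounded Borel functions, thus consists of eigenvalues with continuous eigenfunctions. They are real by symmetry, and they are at most $\Lambda_\nu$. By duality the spectrum on $L^1(M)$ is the same.

Suppose that $A_\nu f=\Lambda_\nu f$ with $f$ real. Then $\iint a_\nu(x,y)(f(x)-f(y))^2\,dx\,dy=0$. Hence the indicator $h$ of any set $\{f>c\}$ satisfies $A_\nu h=\Lambda_\nu h$ a.e. Since $A_\nu h$ is continuous and $M$ is connected, $h$ is a.e.\ constant. Therefore $f$ is constant.

It follows that $P_1^\nu$ has spectral radius less than one on functions of mean zero. The norm of $P_t^\nu$ on these functions is continuous in $\nu$ and non-increasing in $t$. Compactness gives one time at which it is at most $1/2$ for all $\nu\in\cV$, and the semigroup property finishes the proof.
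\end{proof}

\section{Stability of Decompounding}
\label{sec:stability}
\subsection{Statistical Assumptions}
The sampling may be dense, sparse or any mixture of the two, subject to the following.
\begin{assumption}
\label{ass:sampling}
The process starts at an arbitrary fixed point. We observe $X_k:=p_{\tau_k}$ at known deterministic times $0=\tau_0<\dots<\tau_m=T$, where $T\geq3$. The gaps $t_k:=\tau_k-\tau_{k-1}$ are at most a fixed number $\bar t$.
\end{assumption}
\begin{assumption}
\label{ass:class}
The function $\nu$ belongs to a known compact set $\cV\subset L^1(\real^d)$ of step intensities.
\end{assumption}
The rate $\Lambda_\nu$ is not assumed known, and $\bar t\Lambda_\nu$ need not be small.

\subsection{Inverting the Exponential}
\begin{proposition}
\label{prop:stability}
Uniformly for $\nu,\nu'\in\cV$ and $0<t\leq\bar t$, with norms taken on $M\times M$,
$$
\|q_t^\nu-q_t^{\nu'}\|\sim t\,\|a_\nu-a_{\nu'}\|.
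$$
\end{proposition}
\begin{proof}
Write $a,q,\Lambda$ and $a',q',\Lambda'$ for the objects belonging to $\nu$ and $\nu'$. On $L^1(M\times M)$, let $\mathsf L$ apply $A_\nu$ in the first variable and let $\mathsf R$ apply $A_{\nu'}$ in the second. These two operators commute, whether or not $A_\nu$ and $A_{\nu'}$ do.

Every bounded operator on $L^1(M)$ acts boundedly in either variable of $L^1(M\times M)$. Applying this to resolvents, Proposition \ref{prop:spectrum} shows that $\mathsf L$ and $\mathsf R$ have real spectra. Since they commute, so does $\mathsf L-\mathsf R$.

We have $a^{(n)}-a'^{(n)}=\sum_{j=0}^{n-1}\mathsf L^j\mathsf R^{n-1-j}(a-a')$. Summing in \eqref{eq:transition} gives
\begin{equation}
\label{eq:duhamel}
e^{t\Lambda}q-e^{t\Lambda'}q'=t\,\Psi(a-a'),\qquad
\Psi:=e^{t\mathsf R}\,\phi\big(t(\mathsf L-\mathsf R)\big),\qquad \phi(\zeta):=\frac{e^\zeta-1}{\zeta}.
\end{equation}
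The entire function $\phi$ has no real zero, so $\Psi$ is invertible. It depends continuously in operator norm on $(t,\nu,\nu')$ in the compact set $[0,\bar t]\times\cV^2$. Hence $\Psi$ and $\Psi^{-1}$ are uniformly bounded.

It remains to handle the scalar factors in \eqref{eq:duhamel}. From $\iint q=1-e^{-t\Lambda}$ we get $t|\Lambda-\Lambda'|\lesssim\|q-q'\|$, which gives the lower bound. From $\iint a=\Lambda$ we get $|\Lambda-\Lambda'|\leq\|a-a'\|$, which gives the upper bound.
\end{proof}

\section{Decompounding Estimators}
\label{sec:estimators}
Let $(\nu_j)$ be a finite family in $\cV$, with weights $1\leq w_j\leq T$ satisfying $\sum_je^{-w_j}\leq1$. Let $\psi_k^{ij}$ be the sign of $q_{t_k}^{\nu_i}-q_{t_k}^{\nu_j}$ off the diagonal of $M\times M$, and zero on the diagonal. Define
$$
Z^{ij}:=\sum_{k=1}^m\psi_k^{ij}(X_{k-1},X_k),\qquad
\mu^{ij}_\nu:=\sum_{k=1}^m\iint\psi_k^{ij}\,q_{t_k}^\nu .
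$$
Put $\pen_j:=2C_0\sqrt{Tw_j}$, where $C_0$ is the constant in \eqref{eq:concentration} below. The estimator $\hat\nu$ is a candidate $\nu_i$ that minimizes
$$
\crit(i):=\max_j\big\{|Z^{ij}-\mu^{ij}_{\nu_i}|-\pen_j\big\}+\pen_i .
$$

\begin{proposition}
\label{prop:oracle}
Under Assumptions \ref{ass:sampling} and \ref{ass:class},
$$
\ME\|a_{\hat\nu}-a_\nu\|^2\lesssim\min_j\Big\{\|a_{\nu_j}-a_\nu\|^2+\frac{w_j}{T}\Big\}.
$$
\end{proposition}
\begin{proof}
We first show that there is a constant $C_0$ such that, for all $i,j$ and $u\geq1$,
\begin{equation}
\label{eq:concentration}
\MP\big(|Z^{ij}-\mu_\nu^{ij}|>C_0(\sqrt{Tu}+u)\big)\leq2e^{-u}.
\end{equation}
Drop the indices $i,j$. Put $g_k(x):=\int\psi_k(x,y)q^\nu_{t_k}(x,y)\,dy$ and $\bar g_k:=g_k-\int g_k$, so that $|\bar g_k|\lesssim t_k$. By Proposition \ref{prop:spectrum} and the bound on the gaps, the functions
$$
G_k:=\sum_{l>k}P^\nu_{\tau_{l-1}-\tau_k}\bar g_l
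$$
are uniformly bounded. They satisfy $G_m=0$ and $G_{k-1}=\bar g_k+P^\nu_{t_k}G_k$. Consequently
$$
\xi_k:=\psi_k(X_{k-1},X_k)-\int g_k+G_k(X_k)-G_{k-1}(X_{k-1})
$$
are bounded martingale differences, with sum $Z-\mu_\nu-G_0(X_0)$. Given the past, $\xi_k$ is a function of $X_k$, and $X_k=X_{k-1}$ with probability at least $1-\Lambda_\nu t_k$. The conditional variance of $\xi_k$ is therefore $\lesssim t_k$.

Freedman's inequality \cite{Freedman} states that a martingale with increments bounded by $c$ and total conditional variance at most $V$ deviates by more than $y$ with probability at most $2\exp(-y^2/(2V+2cy))$. With $V\lesssim T$ this proves \eqref{eq:concentration}.

Now let $W:=\max_{i,j}(|Z^{ij}-\mu^{ij}_\nu|-\pen_i-\pen_j)_+$. Apply \eqref{eq:concentration} with $u=w_i+w_j+y$, use $w_j\leq\sqrt{Tw_j}$, and sum over $i$ and $j$. This gives $\MP(W>C_0(\sqrt{Ty}+y))\leq2e^{-y}$ for $y\geq0$, whence $\ME W^2\lesssim T$.

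Put $D(\nu,\nu'):=\sum_k\|q^\nu_{t_k}-q^{\nu'}_{t_k}\|$. For every $j$ we have $\crit(j)\leq W+D(\nu,\nu_j)+2\pen_j$. If $\hat\nu=\nu_i$, then $\psi_k^{ji}=-\psi_k^{ij}$ yields
$$
D(\nu_i,\nu_j)=\mu^{ij}_{\nu_i}-\mu^{ij}_{\nu_j}
\leq|Z^{ij}-\mu^{ij}_{\nu_i}|+|Z^{ji}-\mu^{ji}_{\nu_j}|
\leq\crit(i)+\crit(j)\leq2\,\crit(j).
$$
Hence $D(\hat\nu,\nu)\leq3D(\nu_j,\nu)+4\pen_j+2W$. By Proposition \ref{prop:stability}, $D(\nu,\nu')\sim T\|a_\nu-a_{\nu'}\|$, and the result follows.
\end{proof}

Fix $L,Q,\Lambda_0>0$. For $s>0$, let $\cF^s$ be the set of step intensities supported in $B_L$ with $\|\nu\|_{H^s(\real^d)}\leq Q$ and $\Lambda_\nu\geq\Lambda_0$. These sets are compact in $L^1(\real^d)$ and decrease with $s$.

\begin{theorem}
\label{thm:upper}
Let Assumption \ref{ass:sampling} hold, and let $s_0>0$ be such that $\cF^{s_0}$ is non-empty. There is an estimator $\hat\nu$ with values in $\cF^{s_0}$ such that, for every $s\geq s_0$,
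$$
\sup_{\nu\in\cF^s}\ME\|a_{\hat\nu}-a_\nu\|^2\lesssim T^{-2s/(2s+r)}.
$$
\end{theorem}
\begin{proof}
Use stereographic projection to regard $\cF^s$ as a bounded set of $K$-invariant functions in $H^s(S^d)$. Let $e_1,e_2,\dots$ be a real orthonormal basis of the invariant functions on $S^d$, consisting of Laplace eigenfunctions in order of increasing eigenvalue. By the equivariant Weyl law \cite{BH}, the number of these eigenvalues below $\lambda\geq1$ is $\lesssim\lambda^{r/2}$. The coefficients $c_j$ of any $\nu\in\cF^s$ therefore satisfy
$$
\sum_jb_j^2\lesssim1,\qquad b_j:=j^{s/r}|c_j|.
$$
To a finite integer sequence $k=(k_1,\dots,k_n)$, $n\geq1$, assign the weight $w_k:=3\sum_j\log(2+|k_j|)$. Let $\nu_k$ be a point of $\cV:=\cF^{s_0}$ that is nearest in $L^1(B_L)$ to $T^{-1/2}\sum_jk_je_j$. Since $\sum_{l\in\mathbb Z}(2+|l|)^{-3}<1/2$, we have $\sum_ke^{-w_k}\leq1$. We use the finitely many candidates with $w_k\leq T$. This family does not depend on $s$.

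Given $\nu\in\cF^s$, take $n:=\lceil T^{r/(2s+r)}\rceil$, and obtain $k_j$ by rounding $\sqrt Tc_j$ towards zero. Then
$$
\|\nu_k-\nu\|^2\lesssim n/T+n^{-2s/r}\lesssim n/T.
$$
Furthermore $|k_j|\leq(n/j)^{s/r}\sqrt n\,b_j$, so that
$$
w_k\leq3\sum_{j\leq n}\Big(\frac sr\log\frac nj+1+\sqrt n\,b_j\Big)\lesssim n.
$$
For large $T$ this candidate belongs to the family, and Proposition \ref{prop:oracle} gives the bound $n/T$. For bounded $T$ the claim holds because the loss is bounded.
\end{proof}

\subsection{Lower Bounds}
\begin{proposition}
\label{prop:lower}
Let $s>0$, and let $Q$ be sufficiently large in terms of $M,s,L,\Lambda_0$. Every estimator $\hat a$ of the jump kernel satisfies
$$
\sup_{\nu\in\cF^s}\ME\|\hat a-a_\nu\|^2\gtrsim T^{-2s/(2s+r)},
$$
even if it may use the entire driving point process on $[0,T]$. The same bound holds for estimators of $\nu$ in $L^1(\real^d)$.
\end{proposition}
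\begin{proof}
Choose $L_0<\min(L,\inj)$ and a smooth radial step intensity $\nu_0$ supported in $B_L$, with $\nu_0\geq1$ on $B_{L_0}$ and $\Lambda_{\nu_0}\geq\Lambda_0$. Let $Q>\|\nu_0\|_{H^s}$. The slice theorem at a principal orbit gives an invariant open set $U\subset B_{L_0}$ and a proper invariant submersion $\sigma$ of $U$ onto $(-1,2)^r$. Take a non-zero smooth function $\psi\geq0$ supported in $(0,1)^r$, put $N:=\lceil T^{1/(2s+r)}\rceil$, and set
$$
\nu_\alpha:=\nu_0+\eps N^{-s}\sum_{j\in\{0,\dots,N-1\}^r}\alpha_j\,\psi(N\sigma-j),\qquad\alpha_j\in\{0,1\}.
$$
The sum has $H^n$ norm $\lesssim N^n$ for every integer $n\geq0$. By interpolation, $\nu_\alpha\in\cF^s$ for a small fixed $\eps$.

The exponential maps are injective on $U$. The bumps therefore have disjoint supports both on $\real^d$ and as kernels on $M\times M$, and each has norm $\sim\eps N^{-s-r}$ in either space. If $\alpha$ and $\beta$ differ in one place, the Kullback--Leibler divergence of the two point processes is at most
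$$
T\int_U\frac{(\nu_\alpha-\nu_\beta)^2}{\nu_0}\lesssim\eps^2TN^{-2s-r}\leq\eps^2.
$$
Assouad's lemma \cite[Theorem 2.12]{Tsybakov} shows that the largest expected $L^1$ error is $\gtrsim N^r\cdot N^{-s-r}$. Jensen's inequality gives the claim.
\end{proof}

\section{Recovery of Step Lengths}
\label{sec:lengths}
In this section the steps are isotropic. For a finite signed measure $\rho$ on $[0,L]$, put
$$
\cS\rho:=E_*(dz\otimes\rho),\qquad\cN_L:=\{\rho:\cS\rho=0\}.
$$
If $\rho_\nu$ is the image of $\nu(v)\,dv$ under $v\mapsto|v|$, then $\cS\rho_\nu=a_\nu\,dx\,dy$ and $\|\rho_\nu-\rho_{\nu'}\|=\|\nu-\nu'\|$. What remains of decompounding is thus the inversion of $\cS$.

\begin{definition}
The \textbf{aliasing length} of $M$ is
$$
L_*:=\tfrac12\inf\{\ell>0:\varphi_\ell\text{ is the identity on some non-empty open subset of }SM\}\in[\inj,\infty].
$$
\end{definition}
If $M$ has no conjugate points, then $L_*=\infty$. Indeed, $E(\cdot,\ell)$ is then an immersion and cannot map an open set into the diagonal.

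\begin{theorem}
\label{thm:geometry}
Let $L>0$.
\begin{enumerate}
\item[(a)] If $L<L_*$, then $\cN_L$ is finite-dimensional, and $\operatorname{dist}(\rho,\cN_L)\lesssim\|\cS\rho\|$ for all $\rho$.
\item[(b)] If $L<L_*$ and $M$ is analytic, then no non-zero element of $\cN_L$, extended by zero, has a $C^\infty$ density on $(0,\infty)$.
\item[(c)] Let $L<L_*$ and let $M$ be analytic. If $M$ is a surface, is locally symmetric, or has no conjugate points, then $\cN_L=\{0\}$.
\item[(d)] On any closed manifold, the metrics for which $L<L_*$ and $\cN_L=\{0\}$ contain an open dense set in the $C^\infty$ topology.
\end{enumerate}
\end{theorem}

We first draw the statistical conclusions. They use Lemma \ref{lem:segment}, which is proved in Section \ref{subsec:lemmas}.

\begin{theorem}
\label{thm:lengths}
Consider isotropic steps.
\begin{enumerate}
\item[(a)] Let $M$ be analytic and let $t>0$. The map $\nu\mapsto P_t^\nu$ is injective on smooth compactly supported step intensities if and only if some geodesic of $M$ is not closed, and this happens exactly when $L_*=\infty$. If $L_*<\infty$, the map is injective on those supported in $B_L$ when $L<L_*$, and it is not when $L>L_*$.
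\item[(b)] In cases (c) and (d) of Theorem \ref{thm:geometry}, the estimator of Theorem \ref{thm:upper} satisfies
$$
\sup_{\nu\in\cF^s}\ME\|\hat\nu-\nu\|^2\lesssim T^{-2s/(2s+1)}\qquad(s\geq s_0).
$$
For sufficiently large $Q$ this rate is minimax.
\end{enumerate}
\end{theorem}
\begin{proof}
If $P_t^\nu=P_t^{\nu'}$, then Proposition \ref{prop:stability} with $\cV=\{\nu,\nu'\}$ gives $a_\nu=a_{\nu'}$. For $L<L_*$, Theorem \ref{thm:geometry}(b) then gives $\nu=\nu'$.

Suppose that $L_*<\infty$. Since $SM$ is connected, analyticity shows that $\varphi_{2L_*}$ is the identity on all of $SM$. All geodesics are then closed, and $\gamma_z(2L_*-\ell)=\gamma_{-z}(\ell)$. A smooth length density supported just below $L_*$ therefore has the same jump kernel as its reflection about $L_*$. If instead $L_*=\infty$, then Lemma \ref{lem:segment} and Baire's theorem give a non-closed geodesic. This proves (a).

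In (b) we have $\|\hat\nu-\nu\|\lesssim\|a_{\hat\nu}-a_\nu\|$. Apply Theorem \ref{thm:upper} and Proposition \ref{prop:lower} with $r=1$.
\end{proof}

The rest of the section proves Theorem \ref{thm:geometry}. We use three sets.
\begin{itemize}
\item $\Omega_L\subset SM$ is the open set of vectors with no period in $(0,2L]$.
\item $\cD_L\subset M\times M$ is the image of the critical points of $E$ with $0<\ell\leq L$.
\item $\cB_L\subset M\times M$ is the union of the diagonal and the image of those critical points with $0<\ell\leq L$ that are not folds.
\end{itemize}
The last two are compact. A point outside $\cB_L$ has finitely many preimages with $\ell\leq L$, and each is a regular point or a fold. For $L<L_*$, Lemma \ref{lem:segment} states that $\Omega_L$ is dense, and that for each $b\in(0,L]$ there is $z_0$ with
\begin{equation}
\label{eq:good}
z_0\in\Omega_L,\qquad(z_0,b)\text{ a regular point of }E,\qquad E(z_0,b)\notin\cB_L.
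\end{equation}

\subsection{Stability up to a Finite-Dimensional Space}
The metric is allowed to vary in the next statement, because this is needed for part (d).

\begin{proposition}
\label{prop:compact}
Let $L<L_*$ for the metric $g$, and let $g_n\to g$ in $C^\infty$, with associated operators $\cS_n$. Let $\rho_n$ be a bounded sequence of signed measures on $[0,L]$ that tends weak-$*$ to zero. If $\|\cS_n\rho_n\|\to0$, then $\|\rho_n\|\to0$.
\end{proposition}
\begin{proof}
Identify the unit tangent bundles by rescaling. The endpoint maps $E_n$ converge smoothly to $E$, and the Liouville measures are $\lambda_n\,dz$ with $\lambda_n\to1$ uniformly.

Fix $L'\in(L,L_*)$ and $b\in(0,L]$, and take $z_0$ as in \eqref{eq:good} for $L'$. Choose a neighbourhood $O\times I\subset\Omega_{L'}\times(0,L')$ of $(z_0,b)$ whose image avoids $\cB_{L'}$, and on which $E$ and eventually all $E_n$ are diffeomorphisms onto their images. Let $\chi(z,\ell)=\chi_1(z)\chi_2(\ell)$ be a smooth cutoff supported there, with $\int\chi_1=1$ and $\chi_2=1$ near $b$.

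Transport the functions $\chi$ and $\ell$ by $E_n|_{O\times I}$ to functions $\tilde\chi_n$ and $u_n$ on $M\times M$, extended by zero. The function $h_n:=\tilde\chi_n\circ E_n-\chi$ vanishes on $O\times I$. Therefore
\begin{equation}
\label{eq:parametrix}
(u_n)_*(\tilde\chi_n\,\cS_n\rho_n)=\Big(\int\chi_1\lambda_n\Big)\chi_2\,\rho_n+\int R_{n,\ell}\,\rho_n(d\ell),
\end{equation}
where $R_{n,\ell}$ is the image of $h_n(w,\ell)\lambda_n(w)\,dw$ under $w\mapsto u_n(E_n(w,\ell))$. Write $u,h,R_\ell$ for the corresponding objects for $g$.

Fix $\ell\in[0,L]$. We claim that $w\mapsto u(E(w,\ell))$ is a submersion at almost every $w$ with $h(w,\ell)\neq0$. At such a point, $(w,\ell)\notin O\times I$ and $E(w,\ell)=E(z,\ell')$ for some $(z,\ell')\in O\times I$. In particular $\ell>0$, and $(w,\ell)$ is regular or a fold. The folds with this value of $\ell$ form a null set of vectors $w$, since $d\theta\neq0$ at a fold. At a regular point, (G1) shows that the image of $d_wE$ has conormal $\omega(w,\ell)$, and that $du=\omega(z,\ell')$. These covectors are not proportional by (G4), which proves the claim.

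Lemma \ref{lem:push} now shows that $R_{n,\ell_n}\to R_\ell$ in norm whenever $\ell_n\to\ell$. The same holds with $g_n$ replaced by $g$. Hence $\ell\mapsto R_\ell$ is norm continuous and $\sup_\ell\|R_{n,\ell}-R_\ell\|\to0$. Approximating $R_\ell$ uniformly by finite sums $\sum_if_i(\ell)R_{\ell_i}$ with continuous $f_i$, we see that the last term in \eqref{eq:parametrix} tends to zero in norm. So does the left side. Thus $\|\chi_2\rho_n\|\to0$.

By compactness, $|\rho_n|([\eps,L])\to0$ for every $\eps>0$. Finally, take $\eps$ below all the injectivity radii. Then $\cS_n$ preserves the norm of measures on $[0,\eps]$, since pushing forward by the distance function inverts it. Hence $|\rho_n|([0,\eps])\leq\|\cS_n\rho_n\|+|\rho_n|((\eps,L])\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geometry}(a)]
Let $\rho_n$ be bounded with $\|\cS\rho_n\|\to0$. A subsequence has a weak-$*$ limit $\rho$, which lies in $\cN_L$. Proposition \ref{prop:compact} shows that it converges to $\rho$ in norm. In particular the unit ball of $\cN_L$ is compact, so $\cN_L$ is finite-dimensional. If the inequality failed, we could choose such a sequence at distance one from $\cN_L$, which is impossible.
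\end{proof}

\subsection{The Longest Step on an Analytic Manifold}
Call $b>0$ \textbf{exceptional} if $E(SM\times\{b\})\subset\cD_b$. This means that the endpoints of \emph{every} geodesic segment of length $b$ are conjugate along some geodesic of length at most $b$.

\begin{proposition}
\label{prop:edge}
Let $M$ be analytic, let $L<L_*$, and let $0\neq\rho\in\cN_L$. Then $b:=\max\operatorname{supp}\rho$ is exceptional. Moreover, just below $b$ the measure $\rho$ has a density $f$, and $\zeta f(b-\zeta^2)$ agrees for small $\zeta>0$ with a function analytic at $\zeta=0$.
\end{proposition}
\begin{proof}
We have $b>0$ because $\cS\delta_0\neq0$.

\emph{Step 1.} Suppose that $z\in\Omega_b$, that $0<\ell\leq b$, and that $q:=E(z,\ell)$ lies neither in $\cD_b$ nor on the diagonal. We show that $\rho$ is analytic near $\ell$.

Let $(z_j,\ell_j)$, $0\leq j\leq n$, be the preimages of $q$ with $\ell_j\leq b$, starting with $(z,\ell)$. They are all regular. Near $q$ we therefore have
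$$
0=\cS\rho=\sum_{j=0}^n\alpha_j\,u_j^*\rho,
$$
where $u_j$ is the analytic length function of the $j$th local inverse of $E$, and $\alpha_j>0$ is an analytic Jacobian.

We use the following properties of the analytic wavefront set \cite[Sections 8.4 and 8.5]{Hormander}. For the pullback of a distribution by an analytic submersion $u$, it is contained in $\real\,du$. It is not enlarged by analytic factors, and for a sum it is contained in the union of those of the terms. It is empty over a point exactly when the distribution is analytic near that point.

Over $q$, the analytic wavefront set of $u_0^*\rho$ thus lies both in $\real\,du_0$ and in $\bigcup_{j\geq1}\real\,du_j$. Here $du_j(q)=\omega(z_j,\ell_j)$, so by (G4) the set is empty. Hence $\rho$ is analytic near $\ell$.

\emph{Step 2.} If $b$ were not exceptional, the vectors $z$ with $E(z,b)\notin\cD_b$ would form a non-empty open set on which $E(\cdot,b)$ is an immersion. One of them lies in $\Omega_b$ and has distinct endpoints. By Step 1, $\rho$ would be analytic near $b$. It vanishes to the right of $b$, so it would vanish near $b$, a contradiction. Thus $b$ is exceptional.

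The union of $\cD_b$ and the diagonal is a null set by Sard's theorem. Its preimage is null too, because $E$ is a local diffeomorphism almost everywhere. By Fubini's theorem, Step 1 applies to almost every $\ell\in(0,b]$. Hence $\rho$ has an analytic density $f$ on $(0,\infty)\setminus Y$, where $Y$ is closed and nowhere dense.

\emph{Step 3.} Take $z_0$ as in \eqref{eq:good} with $L=b$, and put $q:=E(z_0,b)$. Let $u_0$ be the length function of the local inverse at $(z_0,b)$, and let $\Sigma:=\{u_0=b\}$. The other preimages of $q$ with length at most $b$ are regular points or folds.

The caustic of each of these folds is an analytic hypersurface. Near $q$ it either equals $\Sigma$ or meets $\Sigma$ in a nowhere dense set. Moving $q$ slightly within $\Sigma$, we may therefore assume that all folds over $q$ have caustic $\Sigma$.

The length of each of the other preimages is a function on $\Sigma$ with non-zero differential. For regular points this follows from (G4), and for folds from $d\theta\neq0$. Moving $q$ once more, we may assume that none of these lengths lies in $Y$.

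Choose analytic coordinates $(u,\sigma)$ at $q$ with $u=b-u_0$. At a fold, $u\circ E$ and its differential vanish on the critical hypersurface, and by (G3) the vanishing is of order exactly two. Hence $u\circ E=\pm\zeta^2$, where $(\zeta,\sigma\circ E)$ are analytic coordinates. In these coordinates $dz\otimes\rho$ has an analytic density $G(\zeta,\sigma)$. On $\{u>0\}$, the contribution of the fold to the density of $\cS\rho$ is zero for the minus sign. For the plus sign it is
$$
\frac{G(\sqrt u,\sigma)+G(-\sqrt u,\sigma)}{2\sqrt u}.
$$
The other regular preimages contribute analytic functions. The sum of all these terms cancels $\alpha_0\,u_0^*\rho$, so $\rho$ has a density $f$ just below $b$. Setting $u=\zeta^2$, fixing $\sigma$ and multiplying by $\zeta/\alpha_0$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geometry}(b)]
A smooth density vanishes to infinite order at the largest point $b$ of its support. The analytic function in Proposition \ref{prop:edge} then vanishes identically. So the density is zero near $b$, a contradiction.
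\end{proof}

\subsection{Excluding Exceptional Lengths}
Call a simple critical point $(w,\theta)$ \textbf{balanced} if its Jacobi field satisfies $|J'(0)|=|J'(\theta)|$. The next statement does not require analyticity.

\begin{proposition}
\label{prop:matching}
Suppose that $b<L_*$ is exceptional. Then there are an open set $W\subset SM$, a smooth function $\theta$ on $W$, and a diffeomorphism $w\mapsto z(w)$ of $W$ onto an open subset of $SM$ with the following properties. Each $(w,\theta(w))$ is a fold, $E(w,\theta(w))=E(z(w),b)$, and the Jacobi field of the fold can be normalized so that
\begin{equation}
\label{eq:matching}
J'(0)=z(w),\qquad J'(\theta(w))=\varphi_bz(w).
\end{equation}
In particular, all these folds are balanced.
\end{proposition}
\begin{proof}
Take $z_0$ as in \eqref{eq:good} with $L=b$. The map $E(\cdot,b)$ embeds a neighbourhood of $z_0$ onto a hypersurface $\Sigma\subset\cD_b$. Near $E(z_0,b)$, the set $\cD_b$ is covered by finitely many caustics. One of them must contain an open piece of $\Sigma$, and this defines $W$, $\theta$ and $z$. The conormal of this piece is spanned by $(-z,\varphi_bz)$ according to (G1), and by $(-J'(0),J'(\theta))$ according to (G2).
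\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geometry}(c)]
By Proposition \ref{prop:edge}, it suffices to show that the situation of Proposition \ref{prop:matching} cannot occur. Without conjugate points there are no folds.

A locally symmetric space has no folds either. In the universal cover, a Jacobi field with two zeros is the restriction of a Killing field \cite{BS}. The flow of this Killing field fixes both endpoints. It produces a curve of geodesics with the same endpoints, whereas $E$ is at most two-to-one near a fold.

Now let $M$ be a surface. Use the local frame $X,X_\perp,V$ on $SM$, consisting of the geodesic field, the horizontal field orthogonal to it, and the vertical field. We show that $X\theta=X_\perp\theta=0$ on $W$.

Extend $J$ to a smooth family $J_t$ of Jacobi fields along $\gamma_w$, where $J_t$ vanishes at $t$ and at $t+\theta(\varphi_tw)$. The Jacobi field $Z:=\partial_tJ_t|_{t=0}$ satisfies $Z(0)=-J'(0)$ and $Z(\theta)=-(1+X\theta)J'(\theta)$. The Wronskian $\langle Z,J'\rangle-\langle Z',J\rangle$ is constant, so
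$$
|J'(0)|^2=(1+X\theta)\,|J'(\theta)|^2.
$$
Since the fold is balanced, $X\theta=0$.

Next, write $z=z(w)$ and define $w_t$ by $z(w_t)=\varphi_tz$. The derivative $J'$ is orthogonal to $\gamma_w$, so \eqref{eq:matching} shows that $w_t$ is a unit normal along $\gamma_z$. On a surface it is therefore parallel, and $\dot w_0=\pm X_\perp$. The curve $E(w_t,\theta(w_t))=E(\varphi_tz,b)$ has initial velocity $(z,\varphi_bz)$. By (G1) and \eqref{eq:matching},
$$
\pm X_\perp\theta=-\langle w,z\rangle+\langle\varphi_\theta w,\varphi_bz\rangle=0.
$$
Since $d\theta\neq0$, it follows that $V\theta\neq0$. But $[X,X_\perp]=\pm\kappa V$, where $\kappa$ is the Gauss curvature. Hence $\kappa$ vanishes on an open set, and by analyticity $M$ is flat. This contradicts the existence of a fold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geometry}(d)]
Let $\mathcal G$ be the set of metrics for which no $b\leq L$ is exceptional and all closed geodesics of length at most $2L+1$, iterates included, are non-degenerate. Such metrics have $L<L_*$.

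The set $\mathcal G$ is open. Indeed, critical points and degenerate closed geodesics of bounded length persist under limits of metrics, and their lengths stay bounded away from zero. It is dense by Lemma \ref{lem:generic} below and Proposition \ref{prop:matching}.

Give $M$ a compatible analytic structure. Analytic metrics are dense among smooth ones, so they are dense in $\mathcal G$. For an analytic $g\in\mathcal G$ we have $\cN_L=\{0\}$ by Proposition \ref{prop:edge}. The same holds in a neighbourhood of $g$. Otherwise there would be $g_n\to g$ and $\rho_n$ with $\|\rho_n\|=1$ and $\cS_n\rho_n=0$. Every weak-$*$ limit point of $(\rho_n)$ is annihilated by $\cS$ and is thus zero, which contradicts Proposition \ref{prop:compact}. The union of these neighbourhoods, intersected with $\mathcal G$, is open and dense.
\end{proof}

\subsection{Proofs of Lemmas}
\label{subsec:lemmas}
\begin{lemma}
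\label{lem:segment}
If $L<L_*$, then $\Omega_L$ is dense, and for every $b\in(0,L]$ there is $z_0$ satisfying \eqref{eq:good}.
\end{lemma}
\begin{proof}
\emph{Density.} The set $\{(z,\ell):\varphi_\ell z=z,\ 0<\ell\leq2L\}$ is compact. Near each of its points it lies in the graph of a smooth function $\ell(z)$. This follows by applying the implicit function theorem to the flow coordinate of a flow box.

If $\Omega_L$ were not dense, one of finitely many such functions would satisfy $\varphi_{\ell(z)}z=z$ and $\ell(z)\leq2L$ on a connected open set. There $E(z,\ell(z))$ lies on the diagonal, and $\omega=(-z,z)$ annihilates the tangent space of the diagonal. By (G1), $\ell(z)$ is constant. This contradicts $L<L_*$.

\emph{Regular points.} Put $E_b:=E(\cdot,b)$, and let $k$ be the minimum of $\dim\ker dE_b$ over $SM$. It is attained on an open set $U$. Suppose that $k\geq1$. We will show that $\varphi_{2b}$ is the identity on $U$, which contradicts $b<L_*$.

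Fix $z_1\in U$ and put $q:=E_b(z_1)$. By the constant rank theorem, $E_b$ maps a neighbourhood of $z_1$ onto a submanifold $N$ of codimension $k+1$. Let $\mathcal C$ be the conormal bundle of $N$, and let
$$
\Gamma:=\{c\,\omega(z,b):z\in SM,\ c>0\}\subset T^*(M\times M).
$$
Both are submanifolds of dimension $2d$. For $\Gamma$, this holds because its first component $-cz$ already determines $(z,c)$ smoothly.

Let $F$ be the connected component of $z_1$ in $E_b^{-1}(q)\cap U$. It is a manifold of dimension $k$. The germ at $q$ of the image of a small neighbourhood of $z\in F$ is locally constant in $z$, so it is the germ of $N$. By (G1), $\Gamma$ is contained in $\mathcal C$ near $\omega(z,b)$. Hence $\Gamma$ and $\mathcal C$ have the same tangent space at $\omega(z,b)$ for all $z\in F$, and by continuity for all $z$ in the closure of $F$.

Projecting these tangent spaces to $M\times M$ shows that $dE_b$ has rank $\dim N$ on the closure of $F$. This closure thus lies in $U$, and $F$ is compact.

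The map $z\mapsto\omega(z,b)$ embeds $F$ in the sphere of radius $\sqrt2$ in the fibre of $\mathcal C$ over $q$. That sphere is connected and has dimension $k$, so the map is onto. In particular it takes the value $-\omega(z_1,b)$. As in (G4), this gives $\varphi_{2b}z_1=z_1$, as required. We conclude that $k=0$.

\emph{Avoiding $\cB_L$.} By the two previous steps, there is an open subset of $\Omega_L$ whose product with $\{b\}$ consists of regular points, and which $E_b$ embeds onto a hypersurface. It suffices to show that $\cB_L$ has Hausdorff dimension at most $2d-2$.

The diagonal has dimension $d\leq2d-2$. For a smooth map, the image of the set where the rank is at most $j$ has Hausdorff dimension at most $j$ \cite[Theorem 3.4.3]{Federer}. Apply this with $j=2d-2$, first to $E$ at the non-simple critical points, and then to the restriction of $E$ to the hypersurface of simple critical points.
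\end{proof}

The last lemma perturbs the curvature along one geodesic, in the manner of \cite{KT}.
\begin{lemma}
\label{lem:generic}
For a dense set of smooth metrics, all closed geodesics are non-degenerate, and no non-empty open subset of the hypersurface of simple critical points consists of balanced points.
\end{lemma}
\begin{proof}
Let $(O_i)$ be a countable base of the non-zero vectors in $TM$. Let $\mathcal G_i$ be the set of metrics with an unbalanced simple critical point $(w,\theta)$ such that $\theta w\in O_i$. By (G3) this set is open, so its boundary is nowhere dense. The bumpy metric theorem \cite{Anosov} states that all closed geodesics are non-degenerate for a residual set of metrics. The metrics in this set that lie in no boundary $\partial\mathcal G_i$ are dense.

Let $g$ be such a metric, and suppose that it has an open piece of balanced points. Choose $O_i$ so that it meets this piece and contains no other critical vector $\theta w$. Then $g\notin\mathcal G_i$. As $g$ has only countably many closed geodesics, there is a point $(w,\theta)$ of the piece with $\theta w\in O_i$ and $w$ not periodic. The segment $\gamma_w|_{[0,\theta]}$ has finitely many self-intersections. Choose an open interval $I\subset(0,\theta)$ that contains no self-intersection time and no zero of the Jacobi field $J$.

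Put $\tilde J:=(1+\eps\eta)J$, where the smooth function $\eta$ increases from $0$ to $1$ within a compact subinterval of $I$. Let $\mathcal R$ be the Jacobi operator in a parallel normal frame. Then $\tilde J''+\mathcal R\tilde J=\eps(2\eta'J'+\eta''J)$. Since $\tilde J\neq0$ on $I$, there is a symmetric matrix function $\Theta_\eps$, compactly supported in $I$ and tending to zero in $C^\infty$ with $\eps$, such that
$$
\tilde J''+(\mathcal R+\Theta_\eps)\tilde J=0.
$$
In Fermi coordinates $(t,x)$ along $\gamma_w|_I$, subtract from the coefficient $g_{tt}$ the function $\langle\Theta_\eps(t)x,x\rangle$, multiplied by a fixed cutoff in $x$. This leaves the $1$-jet of the metric along the segment unchanged and replaces $\mathcal R$ by $\mathcal R+\Theta_\eps$.

For small $\eps>0$, the point $(w,\theta)$ is a simple critical point of the new metric. It is unbalanced, because $\tilde J'(0)=J'(0)$ and $\tilde J'(\theta)=(1+\eps)J'(\theta)$. Thus $g\in\partial\mathcal G_i$, a contradiction.
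\end{proof}

\section{Effect of Unbounded Steps}
\label{sec:unbounded}
Propositions \ref{prop:stability} and \ref{prop:oracle} place no bound on the length of a step, so the jump kernel remains estimable over any compact class. Theorem \ref{thm:lengths} does need such a bound, and rapid decay is not a substitute.

On the flat torus $\real^d/\mathbb Z^d$, for which $L_*=\infty$, consider
$$
h(v):=\operatorname{Im}\Big((1-i)^{-d/2}\,e^{-\pi(1+i)|v|^2/2}\Big).
$$
Its Fourier transform is $e^{-\pi|\xi|^2}\sin(\pi|\xi|^2)$, which vanishes on $\mathbb Z^d$. The periodization of $h$ is therefore zero. Hence $e^{-\pi|v|^2/2}\pm h(v)$ are two distinct smooth positive isotropic step intensities with Gaussian tails that generate the same process.

\section{Conclusion}
\label{sec:conclusion}
Optimal decompounding does not require a transitive group. For symmetric holonomy-invariant steps of bounded length, sampled with bounded gaps, the jump kernel on any closed manifold can be estimated in total variation at the rate that direct observation of the steps would give. The exponent is set by the cohomogeneity $r$. For smooth isotropic steps of bounded length on analytic manifolds, the only obstruction to recovering the step law itself is periodicity of the geodesic flow.

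Several questions remain. We do not know whether an exceptional length below $L_*$ can exist on an analytic manifold of dimension at least three. If it cannot, Theorem \ref{thm:lengths}(b) holds on all analytic manifolds for $L<L_*$. For a general smooth metric with $L<L_*$, we have shown only that $\cN_L$ is finite-dimensional. Finally, our constants are not explicit in $L$ and the estimator searches a very large finite family, so an efficient procedure would be of practical value.

\end{document}
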